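\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\wc}{{\ast}}

\begin{document}
\title{On the Capacity of DNA Labeling with a Single Gapped Label}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In DNA labeling, a sequence is read through the positions at which a prescribed pattern, the label, occurs. The labeling capacity measures how fast the number of different readouts grows with the sequence length. Wu, Cao, Liu and Bai determined the range of this capacity for a single label made of $k$ consecutive letters. Both ends of that range have order $(\log k)/k$.

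We study how far the range extends when the $k$ letters may be separated by wildcards. For gapped labels that contain at least two different letters, we prove that the maximum capacity is exactly $-\log_2\gamma$, where $\gamma$ is the positive root of $2x^2+x^{2\lfloor k/2\rfloor+1}=1$, and we find all labels that attain it. This maximum exceeds $1/2$ for every $k$. The converse rests on a sharp analogue of the Kahn--Zhao theorem for the integers: among all sets of $m$ forbidden differences, exactly the dilates of $\{1,3,\dots,2m-1\}$ maximize the growth rate of the number of sets that avoid them. In the other direction, the smallest capacity of a gapped label has order $(\log k)/k^2$, and it is $(8+o(1))(\log_2 k)/k^2$ for labels with at most two different letters. For labels that repeat one letter we leave the exact maximum open. We construct such labels with capacity $1/2+\Omega(2^{-k/2})$, which improves a lower bound of Alon, Granville and Ubis on the number of sumsets.
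\end{abstract}

\section{Introduction}

Fluorescent labeling and optical mapping read a DNA molecule without sequencing it. A probe or an enzyme marks the occurrences of a short pattern, and the positions of the marks are imaged. The recognized letters need not be adjacent. The enzyme BglI, for instance, recognizes $\mathrm{GCC\wc\wc\wc\wc\wc GGC}$, where $\wc$ stands for any base. Probes with such wildcards are also known to be far more efficient than contiguous probes in sequencing by hybridization~\cite{FPU}.

The information-theoretic model of labeling is due to Hanania \emph{et al.}~\cite{HBNSY}. With one label, the output is the binary sequence that marks where the occurrences of the label start, and the capacity is the exponential growth rate of the number of outputs. The definition applies equally to a label with wildcards, which we call a \emph{gapped label}. For example, the label $\mathrm{A\wc C}$ turns $\mathrm{AACCGATC}$ into $11000100$. The letters under the wildcards are not revealed. The number of specified letters is the \emph{weight} of the label.

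Wu, Cao, Liu and Bai~\cite{WCLB} computed the capacity of every label without wildcards. For weight $k$, they showed that it lies between $-\log x_1$ and $-\log x_2$, where $x_1,x_2>0$ satisfy
\[
x_1+x_1^{k}=1\quad\text{and}\quad x_2+x_2^{(k+1)/2}=1,
\]
and they described the extremal labels. The lower bound goes back to~\cite{HBNSY}. In particular, a contiguous label has capacity at most $(2+o(1))(\log k)/k$. A larger capacity can be obtained from many distinguishable labels~\cite{HBNSY,HGHBY}. Here we keep one label of weight $k$ and change only the spacing of its letters. We know of no earlier treatment of this question.

Two occurrences of a gapped label cannot lie at a distance that would put different letters in the same position. The outputs are therefore independent sets in a distance graph on the integers. Kahn~\cite{Kahn} and Zhao~\cite{Zhao} proved that a $d$-regular graph on $N$ vertices has at most $(2^{d+1}-1)^{N/(2d)}$ independent sets. With $m$ forbidden distances, this bounds the rate by about $1/2+1/(4m)$. Potukuchi and Yepremyan~\cite{PY} proved the bound $(2+o(1))2^{N/2}$ for connected abelian Cayley graphs of degree $\Omega(\log N(\log\log N)^{11})$. They conjectured that degree $(2+\epsilon)\log N$ suffices, and progressions of odd residues are the natural tight example for that conjecture. Their theorem does not cover the case needed here, in which the degree is fixed and $N\to\infty$.

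A label that repeats one letter forbids no distance, and its outputs correspond to sumsets. Alon, Granville and Ubis~\cite{AGU} studied the largest number of sumsets $X+A$ in $\mathbb{F}_p$ with one fixed summand $A$ of size $k$. Writing this number as $\mu_k^{p+o(p)}$, they proved for $k\ge3$ that
\begin{equation}\label{eq:AGU}
\sqrt2+3^{-k}\le\mu_k\le\sqrt2+O\bigl(\sqrt{(\log k)/k}\bigr).
\end{equation}

In this paper, we first determine the largest rate that is possible with $m$ forbidden distances, together with all extremal distance sets (Theorem~\ref{thm:diff}). The rate is $1/2+\Theta(2^{-m})$, so its excess over $1/2$ is exponentially smaller than in the Kahn--Zhao bound. From this we obtain, over every alphabet, the exact maximum capacity and all maximizers among gapped labels of weight $k$ with at least two different letters (Theorem~\ref{thm:max}). We then show that gaps can lower the capacity to order $(\log k)/k^2$ and no further (Theorem~\ref{thm:min}). Table~\ref{tab:range} compares these values with the contiguous range. For labels that repeat one letter, we do not find the exact maximum, but we raise the term $3^{-k}$ in~\eqref{eq:AGU} to $\Omega(2^{-k/2})$ (Theorem~\ref{thm:const}).

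\begin{table}[!t]
\centering
\caption{Capacities of single labels of weight $k$, in bits per position.}
\label{tab:range}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $k=3$ & $k=5$ & $k=7$ & $k=9$ & $k=11$ & $k\to\infty$\\ \hline
Gapped maximum, at least two different letters (Theorem~\ref{thm:max})
 & 0.694 & 0.597 & 0.551 & 0.527 & 0.514 & $1/2+\Theta(2^{-k/2})$\\ \hline
Contiguous maximum~\cite{WCLB}
 & 0.694 & 0.551 & 0.465 & 0.406 & 0.362 & $\sim2(\log k)/k$\\ \hline
Contiguous minimum~\cite{HBNSY}
 & 0.551 & 0.406 & 0.328 & 0.279 & 0.244 & $\sim(\log k)/k$\\ \hline
Gapped example of Theorem~\ref{thm:min}(2)
 & 0.551 & 0.328 & 0.218 & 0.156 & 0.118 & $\sim8(\log k)/k^2$\\ \hline
\end{tabular}
\end{table}

\section{Definitions and Preliminaries}

The alphabet $\mathcal{X}$ is finite and has at least two letters. Logarithms are binary. We write $\Z[a,b]\triangleq\{i\in\Z:a\le i\le b\}$, which is empty if $a>b$. For integers $r,m\ge1$, let $\beta_r$ and $\gamma_m$ be the unique positive roots of
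\[
x+x^r=1\quad\text{and}\quad 2x^2+x^{2m+1}=1,
\]
respectively. Both sequences are strictly increasing, and
\begin{equation}\label{eq:asym}
-\log\beta_r=(1+o(1))\frac{\log r}{r},\qquad
-\log\gamma_m=\frac12-\frac12\log\bigl(1-\gamma_m^{2m+1}\bigr)=\frac12+\Theta(2^{-m}).
\end{equation}
The first estimate follows by comparing $x^r$ with $1-x$ at $x=1-(1\pm\epsilon)(\ln r)/r$. The second follows from $\gamma_m<2^{-1/2}$ and $\gamma_m^{2m+1}=2^{-m-1/2}(1-\gamma_m^{2m+1})^{m+1/2}$. Table~\ref{tab:lemmas} lists the lemmas on which the theorems depend.

\begin{table}[!t]
\centering
\caption{Guide to the lemmas.}
\label{tab:lemmas}
\begin{tabular}{|c|l|}
\hline
Result & Content\\ \hline
Lemma~\ref{lem:rates} & Rates for intervals and odd progressions of forbidden differences.\\ \hline
Lemma~\ref{lem:zhao} (from~\cite{Zhao}) & Reduction from a graph to its bipartite double cover.\\ \hline
Lemma~\ref{lem:sandwich} & The capacity lies between the rates of two sets of forbidden differences.\\ \hline
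Lemma~\ref{lem:size} & A mixed label of weight $k$ forbids at least $\lfloor k/2\rfloor$ differences.\\ \hline
Lemma~\ref{lem:local} & The growth factor $\rho(J)$ is largest exactly on initial segments.\\ \hline
Lemma~\ref{lem:sweep} & A weighted count $W_n$ bounds the number of independent sets and grows by at most $\Lambda$ per step.\\ \hline
Lemma~\ref{lem:strict} & The growth is strictly slower unless the signed differences form a progression.\\ \hline
\end{tabular}
\end{table}

\subsection{DNA Labeling with Gaps}

\begin{defn}
A \emph{gapped label} is a sequence $\al=(\alpha_0,\dots,\alpha_{\ell-1})$ over $\mathcal{X}\cup\{\wc\}$ with $\alpha_0,\alpha_{\ell-1}\in\mathcal{X}$. Its \emph{support} is $A\triangleq\{a:\alpha_a\ne\wc\}$, and its \emph{weight} is $|A|$. For $c\in\mathcal{X}$, let $A_c\triangleq\{a:\alpha_a=c\}$. The label is \emph{constant} if $A=A_c$ for some $c$, and \emph{mixed} otherwise.
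\end{defn}

Gapped labels are partial words in the sense of~\cite{BB}. Contiguous labels are the special case $A=\Z[0,\ell-1]$.

\begin{defn}
The \emph{output} for $\bm{x}=(x_0,\dots,x_{n+\ell-2})\in\mathcal{X}^{n+\ell-1}$ is its set of occurrences
\[
\mathrm{L}_{\al}(\bm{x})\triangleq\{t\in\Z[0,n-1]: x_{t+a}=\alpha_a\text{ for all }a\in A\}.
\]
Let $\mathcal{F}_n(\al)$ be the family of these outputs. The \emph{labeling capacity} of $\al$ is
\[
C(\al)\triangleq\limsup_{n\to\infty}\frac{\log|\mathcal{F}_n(\al)|}{n}.
\]
\end{defn}

Indexing by the number of starting positions instead of the input length does not change the rate. For contiguous labels, $C(\al)$ is thus the capacity of~\cite{HBNSY,WCLB}. As observed in~\cite{WCLB}, the number of outputs is also the size of a largest zero-error code, because the channel is deterministic.

\subsection{Forbidden Differences}

\begin{defn}
Let $D$ be a finite set of positive integers. A set of integers is \emph{$D$-free} if no two of its elements differ by an element of $D$. Let $\mathcal{I}_n(D)$ be the family of $D$-free subsets of $\Z[0,n-1]$, and let
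\[
h(D)\triangleq\lim_{n\to\infty}\frac{\log|\mathcal{I}_n(D)|}{n}.
\]
The limit exists because $|\mathcal{I}_n(D)|$ is submultiplicative. For integers $g,m\ge1$, we write $O_m\triangleq\{1,3,\dots,2m-1\}$ and $gO_m\triangleq\{g,3g,\dots,(2m-1)g\}$.
\end{defn}

The next lemma collects standard facts.

\begin{lemma}\label{lem:rates}
Let $r,m,g$ be positive integers.
\begin{itemize}
\item[(1)] $h(\Z[1,r-1])=-\log\beta_r$ and $h(gO_m)=-\log\gamma_m$.
\item[(2)] If $|D|\le r-1$, then $h(D)\ge-\log\beta_r$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(1) Elements in different residue classes modulo $g$ never differ by an element of $gO_m$. Hence $|\mathcal{I}_{gn}(gO_m)|=|\mathcal{I}_n(O_m)|^g$, and we may take $g=1$.

For $D=\Z[1,r-1]$ and for $D=O_m$, a set is $D$-free as soon as no gap between consecutive elements lies in $D$. For $O_m$, this is because an odd difference is a sum of gaps of which at least one is odd. With $\Gamma(x)=\sum_{j\ge1,\,j\notin D}x^j$, we get
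\[
\sum_{n\ge0}|\mathcal{I}_n(D)|x^n=\frac1{1-x}+\frac{x}{(1-x)^2(1-\Gamma(x))}.
\]
The radius of convergence is the root of $\Gamma(x)=1$ in $(0,1)$. In the two cases, $\Gamma(x)$ equals $x^r/(1-x)$ and $(x^2+x^{2m+1})/(1-x^2)$, so the roots are $\beta_r$ and $\gamma_m$.

(2) Let $f(n)=|\mathcal{I}_n(\Z[1,r-1])|$, with $f(n)=1$ for $n\le0$. Then $f$ is nondecreasing, and $f(n)=f(n-1)+f(n-r)$ for $n\ge1$. We show by induction that every set $U$ of $n$ integers has at least $f(n)$ $D$-free subsets. Let $y=\min U$. At least $f(n-1)$ such subsets omit $y$. Those containing $y$ correspond to the $D$-free subsets of $U\setminus(\{y\}\cup(y+D))$, a set with at least $n-r$ elements, so there are at least $f(n-r)$ of them. The claim now follows from (1).
\end{IEEEproof}

\begin{lemma}[Zhao~\cite{Zhao}]\label{lem:zhao}
Let $G$ be a finite simple graph with $i(G)$ independent sets. Then $i(G)^2\le i(G\times K_2)$, where $i(G\times K_2)$ is the number of ordered pairs $(X,Y)$ of vertex sets of $G$ such that no vertex of $X$ is adjacent to a vertex of $Y$.
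\end{lemma}

\subsection{Key Structural Parameters of Gapped Labels}

\begin{defn}
The \emph{conflict set} of $\al$ is
\[
D(\al)\triangleq\{|a-a'|:a,a'\in A,\ \alpha_a\ne\alpha_{a'}\}.
\]
For a letter $c$ that occurs in $\al$, let
\[
D_c(\al)\triangleq D(\al)\cup\{a-\min A_c:a\in A_c,\ a>\min A_c\}.
\]
\end{defn}

\begin{example}
For $\al=\mathrm{A\wc ACA\wc A}$, we have $D(\al)=D_{\mathrm C}(\al)=\{1,3\}$. For $\al=\mathrm{AAC\wc C\wc C}$, we have $D(\al)=D_{\mathrm A}(\al)=\Z[1,6]$. Both labels have weight $5$ and length $7$.
\end{example}

\begin{lemma}\label{lem:sandwich}
Every output of $\al$ is $D(\al)$-free. For every letter $c$ that occurs in $\al$,
\[
h(D_c(\al))\le C(\al)\le h(D(\al)).
\]
In particular, $C(\al)=h(D(\al))$ if some letter occurs exactly once in $\al$.
\end{lemma}

\begin{IEEEproof}
If $t$ and $t'$ are occurrences and $t'-t=a-a'$ with $a,a'\in A$, then $\alpha_a=x_{t+a}=x_{t'+a'}=\alpha_{a'}$. This proves the first claim and the upper bound.

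For $X\in\mathcal{I}_n(D_c(\al))$, define an input $\bm{x}(X)$ by writing $\alpha_a$ in position $t+a$ for all $t\in X$ and $a\in A$. This is consistent because $X$ is $D(\al)$-free. Fill the remaining positions with a letter other than $c$. Then $X\subseteq\mathrm{L}_{\al}(\bm{x}(X))$, and the letter $c$ appears exactly on $X+A_c$.

Let $X\ne X'$ be two such sets, and let $t$ be the least element of their symmetric difference, say $t\in X$. Suppose that $\al$ occurs in $\bm{x}(X')$ at $t$. Then $t+\min A_c=t'+a$ for some $t'\in X'$ and $a\in A_c$. Since $t\notin X'$, we have $t'<t$, and so $t'\in X$ by the choice of $t$. Now $t-t'=a-\min A_c\in D_c(\al)$, a contradiction. The inputs $\bm{x}(X)$ therefore have distinct outputs, which proves the lower bound.

If $|A_c|=1$, then $D_c(\al)=D(\al)$, and the two bounds agree.
\end{IEEEproof}

\begin{lemma}\label{lem:size}
If $\al$ is mixed and has weight $k$, then $|D(\al)|\ge\lfloor k/2\rfloor$.
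\end{lemma}

\begin{IEEEproof}
Take a letter $c$ of $\al$. The sets $A_c$ and $A\setminus A_c$ are nonempty. Consider the differences $a-a'$ with $a\in A_c$ and $a'\in A\setminus A_c$. Start with the least $a$ and the greatest $a'$, raise $a$ one element at a time, and then lower $a'$ one element at a time. This gives $k-1$ distinct differences, all in $D(\al)\cup(-D(\al))$. Hence $2|D(\al)|\ge k-1$.
\end{IEEEproof}

\section{The Labeling Capacity of a Single Gapped Label}

By Lemmas~\ref{lem:sandwich} and~\ref{lem:size}, a converse for mixed labels follows from an upper bound on $h(D)$ in terms of $|D|$. We begin with the best such bound.

\begin{theorem}\label{thm:diff}
Let $D$ be a set of $m\ge1$ positive integers. Then
\[
h(D)\le-\log\gamma_m,
\]
with equality if and only if $D=gO_m$ for some positive integer $g$.
\end{theorem}

The proof counts the pairs $(X,Y)$ of Lemma~\ref{lem:zhao} while revealing $X$ from left to right. A vertex whose whole neighborhood misses $X$ contributes a factor $2$, since it may or may not belong to $Y$. We give a smaller factor $\theta_j$ to a vertex that has $j$ revealed neighbors, none of them in $X$. These factors can be chosen so that the total grows by at most $\gamma_m^{-2}$ at every step.

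Until the end of the proof of Theorem~\ref{thm:diff}, fix $D$ and put
\[
d=2m,\qquad b=\max D,\qquad E=D\cup(-D)=\{e_1<e_2<\dots<e_d\},\qquad \Lambda=\gamma_m^{-2}.
\]
Thus $e_1=-b$ and $e_d=b$. The equation for $\gamma_m$ reads $\Lambda-2=\gamma_m^{d-1}$, so
\begin{equation}\label{eq:Lambda}
\Lambda>2\quad\text{and}\quad\Lambda^{d-1}(\Lambda-2)^2=1.
\end{equation}

\begin{defn}\label{def:theta}
For $j\in\Z[0,d]$, let
\[
p_j\triangleq\frac{1+(\Lambda-2)\Lambda^j}{\Lambda-1}.
\]
Let $\theta_0\triangleq1$, and let $\theta_j\triangleq p_j/p_{j-1}$ for $j\in\Z[1,d]$. For $J\subseteq\Z[1,d]$, let
\[
u(J)\triangleq\prod_{j\in J}\theta_j,\qquad
v(J)\triangleq\prod_{j\in J}\theta_{j-1},\qquad
\rho(J)\triangleq\frac{1+u(J)}{v(J)}.
\]
\end{defn}

\begin{lemma}[Properties of $\theta_j$ and $\rho$]\label{lem:local}
\mbox{}
\begin{itemize}
\item[(1)] $1=\theta_0<\theta_1<\dots<\theta_d=2$.
\item[(2)] If $1\in J\subseteq\Z[1,d]$, then $\rho(J)\le\Lambda$, with equality if and only if $J=\Z[1,j]$ for some $j$.
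\end{itemize}
\end{lemma}

\begin{IEEEproof}
(1) The sequence $p_j$ is strictly increasing, and
\begin{equation}\label{eq:rec}
p_0=1,\qquad 1+p_j=\Lambda p_{j-1}\quad(j\ge1).
\end{equation}
Hence $\theta_j=\Lambda-1/p_{j-1}$ is strictly increasing for $j\ge1$, and $\theta_1=\Lambda-1>1$. By~\eqref{eq:Lambda},
\[
p_{d-1}=\frac{1+(\Lambda-2)^{-1}}{\Lambda-1}=\frac1{\Lambda-2},
\]
so $\theta_d=2$.

(2) If $J=\Z[1,j]$, then $u(J)=p_j$ and $v(J)=p_{j-1}$, so $\rho(J)=\Lambda$ by~\eqref{eq:rec}. This covers the case $|J|=1$, and we continue by induction on $|J|$. Let $j=\max J\ge2$ and $J'=J\setminus\{j\}$. Then
\[
\frac{\rho(J)}{\rho(J')}=\varphi_j(u(J')),\qquad\text{where}\quad
\varphi_j(y)=\frac{1+\theta_jy}{\theta_{j-1}(1+y)}.
\]
Since $\theta_j>1$, the function $\varphi_j$ is strictly increasing for $y>0$. Applying the displayed identity to $\Z[1,j]$ gives $\varphi_j(p_{j-1})=\Lambda/\Lambda=1$. By (1), we have $u(J')\le p_{j-1}$, with equality only if $J'=\Z[1,j-1]$. Therefore $\rho(J)\le\rho(J')\le\Lambda$, and the first inequality is strict unless $J=\Z[1,j]$.
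\end{IEEEproof}

\begin{defn}\label{def:weight}
For $w\in\Z$, call $w+E$ the \emph{window} of $w$. For $t\ge0$, let $j_t(w)$ be the number of elements of $w+E$ that are less than $t$. For an arbitrary set $X\subseteq\Z[0,t-1]$, let
\[
\omega_t(X)\triangleq\prod_{\substack{w\ge-b\\(w+E)\cap X=\emptyset}}\theta_{j_t(w)},
\qquad\text{and let}\qquad
W_t\triangleq\sum_{X\subseteq\Z[0,t-1]}\omega_t(X).
\]
The factors with $w\ge t+b$ equal $\theta_0=1$, so the product is finite.
\end{defn}

\begin{lemma}\label{lem:sweep}
For all $n,t\ge0$, we have $|\mathcal{I}_n(D)|^2\le2^bW_n$ and $W_{t+1}\le\Lambda W_t$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:zhao} to the graph on $\Z[0,n-1]$ in which two vertices are adjacent when their difference lies in $E$. This gives
\[
|\mathcal{I}_n(D)|^2\le\sum_{X\subseteq\Z[0,n-1]}2^{z(X)},
\]
where $z(X)$ is the number of $w\in\Z[0,n-1]$ whose window misses $X$. All but at most $b$ of these $w$ satisfy $w+b<n$, and each of those contributes $\theta_d=2$ to $\omega_n(X)$. All other factors are at least $1$. Hence $2^{z(X)}\le2^b\omega_n(X)$, which proves the first inequality.

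The windows that contain $t$ are those of the points $w_j=t-e_j$, for $j\in\Z[1,d]$. These points satisfy
\[
w_j\ge-b,\qquad j_t(w_j)=j-1,\qquad j_{t+1}(w_j)=j.
\]
For every other $w$, we have $j_{t+1}(w)=j_t(w)$. Given $X\subseteq\Z[0,t-1]$, let
\[
J=J_t(X)\triangleq\{j\in\Z[1,d]:(w_j+E)\cap X=\emptyset\}.
\]
The least element of $w_1+E$ is $t$, so $1\in J$. If $t$ is not added to $X$, the factor of each $w_j$ with $j\in J$ changes from $\theta_{j-1}$ to $\theta_j$. If $t$ is added, these factors disappear. No other factor changes in either case. Thus
\begin{equation}\label{eq:step}
\omega_{t+1}(X)=\frac{u(J)}{v(J)}\,\omega_t(X),\qquad
\omega_{t+1}(X\cup\{t\})=\frac{1}{v(J)}\,\omega_t(X).
\end{equation}
Summing over $X$ yields
\begin{equation}\label{eq:total}
W_{t+1}=\sum_{X\subseteq\Z[0,t-1]}\rho(J_t(X))\,\omega_t(X),
\end{equation}
and this is at most $\Lambda W_t$ by Lemma~\ref{lem:local}(2).
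\end{IEEEproof}

\begin{lemma}\label{lem:strict}
If $E$ is not an arithmetic progression, then $\limsup_{n\to\infty}W_n^{1/n}<\Lambda$.
\end{lemma}

\begin{IEEEproof}
Let $s=e_2-e_1$, and let $i\ge3$ be the least index with $e_i-e_{i-1}\ne s$. Put
\[
J^*=\{j\in\Z[1,d]:e_j-s\notin E\}.
\]
Then $1\in J^*$ and $2\notin J^*$. Also $i\in J^*$, because $e_i-e_{i-1}\ne s$ and $e_i-e_j>s$ for all $j\le i-2$. By Lemma~\ref{lem:local}(2), the number $\delta=\Lambda-\rho(J^*)$ is positive.

Fix $t\ge0$ and let $t'=t+2b$. For $X\subseteq\Z[0,t-1]$, let $X'=X\cup\{t'-s\}$. Since $1\le s\le2b$, the added element lies in $\Z[t,t'-1]$, and the map $X\mapsto X'$ is injective. A window that contains $t'$ has no element less than $t$, so it misses $X$. The window of $t'-e_j$ contains $t'-s$ exactly when $e_j-s\in E$. Hence $J_{t'}(X')=J^*$.

Both multipliers in~\eqref{eq:step} are at least $2^{-d}$ by Lemma~\ref{lem:local}(1), so $\omega_{t'}(X')\ge2^{-2bd}\omega_t(X)$. By~\eqref{eq:total} and Lemma~\ref{lem:sweep},
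\[
W_{t+2b+1}\le\Lambda W_{t'}-\delta\sum_{X\subseteq\Z[0,t-1]}\omega_{t'}(X')
\le\bigl(\Lambda^{2b+1}-2^{-2bd}\delta\bigr)W_t.
\]
Iterate this inequality, and use $W_{t+1}\le\Lambda W_t$ for the at most $2b$ remaining steps.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:diff}]
Lemma~\ref{lem:sweep} gives $|\mathcal{I}_n(D)|^2\le2^bW_0\Lambda^n$, so
\[
h(D)\le\tfrac12\log\Lambda=-\log\gamma_m.
\]
If equality holds, then $E$ is an arithmetic progression by Lemmas~\ref{lem:sweep} and~\ref{lem:strict}. Let $g=\min D$. The numbers $-g$ and $g$ are consecutive in $E$, so the common difference is $2g$ and $D=gO_m$. Conversely, these sets attain the bound by Lemma~\ref{lem:rates}(1).
\end{IEEEproof}

We can now determine the best mixed labels of each weight.

\begin{theorem}\label{thm:max}
Let $\al$ be a mixed gapped label of weight $k\ge2$, and let $m=\lfloor k/2\rfloor$. Then
\[
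C(\al)\le-\log\gamma_m.
\]
Equality holds if and only if there are $z\in A$ and an integer $g\ge1$ such that both of the following conditions hold:
\begin{itemize}
\item[(a)] all positions in $A\setminus\{z\}$ carry the same letter;
\item[(b)] $\{|a-z|:a\in A\setminus\{z\}\}=gO_m$.
\end{itemize}
Such labels exist for every $k\ge2$ and every alphabet with at least two letters.
\end{theorem}

\begin{IEEEproof}
Let $D=D(\al)$. By Lemma~\ref{lem:sandwich}, Theorem~\ref{thm:diff} and Lemma~\ref{lem:size},
\begin{equation}\label{eq:chain}
C(\al)\le h(D)\le-\log\gamma_{|D|}\le-\log\gamma_m.
\end{equation}

We first prove sufficiency. If (a) and (b) hold, then the letter $\alpha_z$ occurs exactly once, since $\al$ is mixed. Hence $D=gO_m$, and Lemmas~\ref{lem:sandwich} and~\ref{lem:rates}(1) give $C(\al)=-\log\gamma_m$. To obtain such a label for $k=2m+1$, put one letter at $z$ and another at $z\pm1,z\pm3,\dots,z\pm(2m-1)$. For $k=2m$, omit any one of these $2m$ positions.

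We now prove necessity. Suppose that equality holds throughout~\eqref{eq:chain}. Then $|D|=m$, and $D=gO_m$ for some $g$ by Theorem~\ref{thm:diff}. Any two positions with different letters therefore differ by $g$ modulo $2g$. Three integers cannot pairwise have this property, so $\al$ has exactly two different letters. Moreover, positions with the same letter are congruent modulo $2g$.

Suppose that both letters occur at least twice, and let
\[
Q=\{a-a':a,a'\in A,\ a\ne a',\ \alpha_a=\alpha_{a'}\}.
\]
We claim that every output $X=\mathrm{L}_{\al}(\bm{x})$ satisfies
\begin{equation}\label{eq:closed}
t+Q\subseteq X\ \Longrightarrow\ t\in X\qquad\text{for all }t\in\Z.
\end{equation}
Assume that $t+Q\subseteq X$. Since $Q$ has elements of both signs, $t$ is a valid starting position. For each $a\in A$, choose $a'\ne a$ with $\alpha_{a'}=\alpha_a$. The occurrence at $t+a-a'$ gives $x_{t+a}=\alpha_{a'}=\alpha_a$. Hence $t\in X$.

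The $D$-free subsets of $\Z$, viewed as binary sequences, form a shift of finite type with entropy $h(D)$. It is irreducible, because any two of its blocks can be joined by $\max D$ zeros. The $D$-free sets that satisfy~\eqref{eq:closed} form a subshift that contains every output. This subshift is proper: the set $Q\subseteq2g\Z\setminus\{0\}$ is $D$-free and violates~\eqref{eq:closed} at $t=0$. A proper subshift of an irreducible shift of finite type has strictly smaller entropy~\cite[Corollary~4.4.9]{LM}. Hence $C(\al)<h(D)$, a contradiction.

One of the two letters thus occurs at a single position $z$. This gives (a), and (b) is the identity $D=gO_m$.
\end{IEEEproof}

\begin{example}
For $k=2m+1$, an optimal mixed label is $(\mathrm{A\wc})^{m-1}\mathrm{ACA}(\mathrm{\wc A})^{m-1}$, whose length is $2k-3$. To obtain a capacity-achieving code, concatenate the blocks $\mathrm{AA}$, $\mathrm{CA}$ and $\mathrm{CA}^{2m}$ in any order, and add $\mathrm{A}^{2m-1}$ at both ends. The positions of $\mathrm{C}$ form an $O_m$-free set, so every $\mathrm{C}$ is the center of an occurrence and the output determines the codeword. The parity of the run of $\mathrm{A}$'s after each $\mathrm{C}$ then determines the blocks. The block lengths are $2$, $2$ and $2m+1$, so the rate is $-\log\gamma_m$.
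\end{example}

Next, we consider how small the capacity can be. The label in part (2) below is the usual example of an unbordered binary partial word with few specified letters; see~\cite{BABM,SV}.

\begin{theorem}\label{thm:min}
Let $k\ge2$ and $s\ge2$.
\begin{itemize}
\item[(1)] Every gapped label of weight $k$ with at most $s$ different letters satisfies
\[
C(\al)\ge-\log\beta_r,\qquad\text{where}\quad r=\Bigl\lfloor\frac{s-1}{2s}(k+1)^2\Bigr\rfloor.
\]
\item[(2)] There is a gapped label of weight $k$ with two different letters such that $C(\al)=-\log\beta_{\lfloor k^2/4\rfloor+1}$.
\end{itemize}
Consequently, the infimum of the capacities of gapped labels of weight $k$ is $\Theta((\log k)/k^2)$, uniformly in the alphabet. Over labels with at most two different letters, it is $(8+o(1))(\log k)/k^2$.
\end{theorem}

\begin{IEEEproof}
(1) Let $k_1,\dots,k_s$ be the multiplicities of the letters, padded with zeros if necessary, where $k_1=|A_c|\ge1$. Let $k_2'=k_2+1$, and let $k_i'=k_i$ for $i\ne2$. Then
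\[
|D_c(\al)|+1\le\sum_{i<j}k_ik_j+k_1\le\sum_{i<j}k_i'k_j'
=\frac12\Bigl((k+1)^2-\sum_i(k_i')^2\Bigr)\le\frac{s-1}{2s}(k+1)^2,
\]
where the last step is the Cauchy--Schwarz inequality. Now apply Lemmas~\ref{lem:sandwich} and~\ref{lem:rates}(2).

(2) Let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Put a letter $c$ at $0,1,\dots,k_1-1$ and a different letter at $k_1,2k_1,\dots,k_2k_1$. Then
\[
D(\al)=D_c(\al)=\Z[1,k_1k_2],\qquad k_1k_2=\lfloor k^2/4\rfloor.
\]
Lemmas~\ref{lem:sandwich} and~\ref{lem:rates}(1) give the stated capacity.

In (1), we always have $r\le(k+1)^2/2$, and $r=\lfloor(k+1)^2/4\rfloor$ when $s=2$. The asymptotic claims follow from~\eqref{eq:asym}.
\end{IEEEproof}

\begin{remark}
Saarela and Vanhatalo~\cite[Theorem~9]{SV} constructed unbordered partial words over four letters with length $\ell$ and weight at most $\sqrt{3\ell-3}+4$. Being unbordered means that $D(\al)=\Z[1,\ell-1]$, and this persists when further positions are specified. With Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:min}(1), this places the infimum for the DNA alphabet between $(16/3+o(1))(\log k)/k^2$ and $(6+o(1))(\log k)/k^2$.
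\end{remark}

Finally, we turn to constant labels. They cannot be included in Theorem~\ref{thm:max}, since $C(\mathrm{AA})\approx0.811$ by~\cite{WCLB}, whereas $-\log\gamma_1\approx0.694$. In the next theorem, only the lower bound is new. The upper bound is the labeling form of the one in~\eqref{eq:AGU}. We derive it from a result of Ilinca and Kahn~\cite[Theorem~1.2(a) and the end of Section~3]{IK}: a $k$-regular triangle-free graph on $N$ vertices has at most $2^{(1+O(\sqrt{(\log k)/k}))N/4}$ maximal independent sets.

\begin{theorem}\label{thm:const}
Let $k\ge2$ and $m=\lfloor k/2\rfloor$, and let $M_k$ be the supremum of the capacities of constant gapped labels of weight $k$. Then
\[
-\log\gamma_{m+1}\le M_k\le\frac12+O\bigl(\sqrt{(\log k)/k}\bigr).
\]
Moreover, the constants in~\eqref{eq:AGU} satisfy $\mu_k\ge1/\gamma_{m+1}=\sqrt2+\Theta(2^{-k/2})$.
\end{theorem}

\begin{IEEEproof}
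Let $\al$ be constant, with letter $c$. We first show that $X\mapsto X+A$ is a bijection from $\mathcal{F}_n(\al)$ onto the family of all sumsets $X+A$ with $X\subseteq\Z[0,n-1]$. An output $X$ equals $\{t\in\Z[0,n-1]:t+A\subseteq X+A\}$, so the map is injective. For an arbitrary $X$, the input that has $c$ exactly on $X+A$ has an output $\bar X\supseteq X$ with $\bar X+A=X+A$. So the map is surjective.

For the upper bound, let $N=n+\ell-1$. Take two copies of $\Z/N\Z$, and join each $t$ in the first copy to the elements of $t+A$ in the second. This graph is bipartite and $k$-regular, and it has $2N$ vertices. For a sumset $Y=X+A$, the set $\{t:t+A\subseteq Y\}$ in the first copy and the complement of $Y$ in the second together form a maximal independent set. Distinct sumsets give distinct independent sets, so the quoted result applies.

For the lower bound, let $b=2m-1$. Let $A'$ consist of $0$ and the $k-1$ largest odd integers in $\Z[-b,b]$, and let $A=A'-\min A'$. The set $A'$ contains $b$ and $2-b$. Concatenate the binary blocks
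\[
00,\qquad 10,\qquad 0^b1000
\]
into a sequence of length $n$, and let $X$ be the set of positions of its ones. Call the first two blocks \emph{short} and the third \emph{long}. Say that $y\in X$ \emph{covers} the elements of $y+A'$. Apart from $y$ itself, these have the opposite parity to $y$ and lie within distance $b$ of it. We show that $X+A'$ determines the blocks one after another.

Suppose that a block starts at $t$. The $1$ in any block has the same parity as the start of the next block, and only the long block has odd length. Thus an element $y<t$ of $X$ either has the parity of $t$ and is at most $t-2$, or has the opposite parity and is less than $t-b-4$. No such $y$ covers $t$, $t+2$ or $t+b+2$. For the elements $y\ge t$, we consider two cases.
\begin{itemize}
\item[(1)] The block at $t$ is long. Then $t+2=(t+b)+(2-b)$ is covered. Every element $y\ge t$ with the parity of $t$ is at least $t+2b+4$, and $t+b+2\notin X$. Hence $t+b+2$ is not covered.
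\item[(2)] The block at $t$ is short. Then every element $y\ge t$ with parity opposite to $t$ is at least $t+b+2$. Hence $t$ is covered exactly when the block is $10$. Also, if $t+2$ is covered, then $t+2\in X$ or $t+b+2\in X$. In either event, $t+b+2$ is covered.
\end{itemize}
The block at $t$ is therefore long exactly when $t+2$ is covered and $t+b+2$ is not. Otherwise, it is determined by whether $t$ is covered. So distinct block sequences of length $n$ give distinct sumsets.

The block lengths are $2$, $2$ and $2m+3$, and their greatest common divisor is $1$. For large $n$, there are thus $\Theta(\gamma_{m+1}^{-n})$ block sequences of length $n$, and $C(\al)\ge-\log\gamma_{m+1}$. For a large prime $p$, take $n=p-\ell+1$. The sumsets $X+A$ then lie in $\Z[0,p-1]$ and remain distinct modulo $p$. This gives $\mu_k\ge1/\gamma_{m+1}$, and the estimate follows from~\eqref{eq:asym}.
\end{IEEEproof}

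Theorems~\ref{thm:max} and~\ref{thm:const} together cover all gapped labels.

\begin{corollary}
Over every alphabet with at least two letters, the supremum of the capacities of all gapped labels of weight $k\ge2$ exceeds $1/2$, and it tends to $1/2$ as $k\to\infty$.
\end{corollary}

\section{Conclusion}

The order $(\log k)/k$ found in~\cite{WCLB} depends on the letters of the label being adjacent. With wildcards, a single label of weight $k$ can have capacity as small as $\Theta((\log k)/k^2)$ or larger than $1/2$. For labels with at least two different letters, we determined the exact maximum, all maximizers and a capacity-achieving code. The converse came from a sharp bound on the growth rate of the number of sets that avoid $m$ prescribed differences.

Two questions remain open. For constant labels, the excess $M_k-1/2$ lies between $\Omega(2^{-k/2})$ and $O(\sqrt{(\log k)/k})$, and we do not know whether it is exponentially small. For the minimum capacity, we determined the leading constant only for labels with at most two different letters, and it would be of interest to find it for the DNA alphabet.

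\end{document}
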